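# Tight Computational Hardness of the Differentially Private Lasso with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Private coordinate methods gain accuracy by spending their privacy budget on the coordinates that matter, but these coordinates depend on the unknown solution. We ask whether an efficient algorithm can obtain this gain on its own. We study least squares over the unit $\ell_1$ ball, with $n$ bounded samples, $d$ features and no further conditions on the design. At a constant privacy level and up to logarithms, known polynomial-time algorithms have excess risk $R=\min\{n^{-2/3},\sqrt d/n\}$. Exhaustive search achieves $s/n$ when the solution is $s$-sparse.

We prove that efficient algorithms cannot narrow this gap by any polynomial factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under this assumption, for all $a,\eta>0$ and $d=\Theta(n^a)$, no polynomial-time private algorithm with output in the ball achieves risk $n^{-\eta}R$ on all datasets with an $n^\eta$-sparse solution. The output is not required to be sparse. The result holds even when the labels are noiseless and the solution is unique, so that linear programming recovers it exactly without privacy.

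## 1 Introduction

Coordinate methods are attractive for differentially private (DP) learning because they can divide the privacy budget unevenly among the parameters. Mangold et al. (2022) analyzed private coordinate descent with uniform sampling. Maranjyan et al. (2024) extended it to random blocks and arbitrary sampling probabilities. They observe that the probabilities minimizing their bound depend on the unknown solution $w^\star$, and they use smoothness constants in its place.

The stakes are highest when $w^\star$ has only $s\ll d$ nonzero entries. A method that knows the support can sample only those coordinates, replacing $d$ by $s$ in its error. Exhaustive private search over supports also removes the polynomial dependence on $d$ (Kifer et al., 2012). Efficient methods that benefit from sparsity, including greedy coordinate descent, rely on strong convexity or restricted eigenvalue conditions (Cai et al., 2021; Mangold et al., 2023).

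In this work, we show that some such condition is necessary for least squares over the $\ell_1$ ball, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For general bounded designs, sparsity $n^\eta$ does not improve the error exponent of polynomial-time private algorithms, however they choose their coordinates. The obstacle comes from privacy: on our instances, an algorithm can compute $w^\star$ exactly in polynomial time.

## 2 Problem formulation and Contributions

We consider the private Lasso problem of Talwar et al. (2015):
$$
w^\star\in\arg\min_{\|w\|_1\le1}\Big\{f(w):=\frac1n\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2\Big\},
$$
where $D=((x_i,y_i))_{i=1}^n$ is the dataset. This is a composite problem with a non-separable regularizer, the class that Maranjyan et al. (2024) leave for future work.

Fix $\epsilon=1$ and an inverse polynomial $\delta$. Private Frank–Wolfe, which selects one coordinate per step, has excess risk $\widetilde O(n^{-2/3})$ (Talwar et al., 2015). Noisy mirror descent has excess risk $\widetilde O(\sqrt d/n)$ (Talwar et al., 2014; Asi et al., 2021). Both run in polynomial time, and neither uses sparsity. We write
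$$
R(n,d):=\min\{n^{-2/3},\ \sqrt d/n\}.
$$

### 2.1 Summary of Contributions

- In Section 4.1, we prove that $R(n,d)$ is optimal for polynomial-time private algorithms up to a factor $n^\eta$, even on noiseless $n^\eta$-sparse problems. This holds for every $\eta>0$ and every polynomial relation between $d$ and $n$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
- We extend the lower bound to the $\ell_1$-penalized Lasso, whose output is unconstrained, and to population risk.
- In Section 4.2, we give the reduction. It uses privacy to force a solver to return an almost sparse solution of a linear system.
- In Section 4.3, we compare the result with earlier statistical and computational lower bounds.

## 3 Preliminaries and Assumptions

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$ and denote the probability simplex in $\mathbb R^N$ by $\Delta_N$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The vector $u_H$ agrees with $u$ on the set $H$ and is zero elsewhere. The notation $\widetilde O$ hides logarithms of $n$, $d$ and $1/\delta$.

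### 3.2 Assumptions

**Assumption 3.1 (Bounded data).** Every sample satisfies $\|x_i\|_\infty\le1$ and $|y_i|\le1$.

This assumption is in force throughout. On the unit $\ell_1$ ball, each loss then lies in $[0,4]$ and has coordinate-wise Lipschitz constants at most $4$.

**Assumption 3.2 (Noiseless $s$-sparse model).** Exactly one vector $w^\star$ satisfies $\|w^\star\|_1\le1$ and $f(w^\star)=0$, and this vector is $s$-sparse.

We require accuracy only under Assumption 3.2, where the excess risk equals $f(w)$. Privacy and running time bounds must hold on all datasets. Running time is measured in the bit length of the rational input.

### 3.3 Differential Privacy

Two datasets are *neighboring* if they differ in one sample.

**Definition 3.3.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in U)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in U)+\delta$ for all neighboring $D,D'$ and all events $U$.

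Integrating over level sets gives, for every bounded function $\Psi\ge0$,
$$
\mathbb E\,\Psi(\mathcal A(D))\le e^\epsilon\,\mathbb E\,\Psi(\mathcal A(D'))+\delta\sup\Psi. \tag{1}
$$

The following benchmark is a standard application of the exponential mechanism (McSherry and Talwar, 2007).

**Proposition 3.4 (Proof in Appendix C.1).** There is an $(\epsilon,0)$-DP algorithm, for $\epsilon\le 1$, that enumerates $(nd)^{O(s)}$ vectors and returns a point $w$ of the unit $\ell_1$ ball with
$$
\mathbb E f(w)\le f(v)+O\Big(\frac{s\log(2nd)}{n\epsilon}\Big)
$$
for every $s$-sparse $v$ in that ball.

## 4 Hardness of the Differentially Private Lasso

### 4.1 Utility Lower Bounds

Fix constants $a,\eta>0$ and an efficiently computable dimension $d=d(n)=\Theta(n^a)$.

**Theorem 4.1 (Proof in Appendix C.2).** Suppose that a randomized polynomial-time algorithm $\mathcal A$ has the following properties for all sufficiently large $n$.

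1. It is $(1,n^{-1/2})$-DP.
2. On every dataset satisfying Assumptions 3.1 and 3.2 with $s=n^\eta$, its output $w$ satisfies
$$
\mathbb E\|w\|_1\le1+n^{-\eta}
\qquad\text{and}\qquad
\mathbb E f(w)\le n^{-\eta}R(n,d).
$$

Then $\mathsf{NP}\subseteq\mathsf{BPP}$.

The theorem also covers every smaller $\epsilon$ and $\delta$. Since $\eta$ is arbitrary, it excludes bounds of the form $\operatorname{poly}(s,\log d)\,n^{-2/3-c}$ and $\operatorname{poly}(s,\log n)\,d^{1/2-c}/n$ for every $c>0$, under the same complexity assumption. Table 1 summarizes the situation.

**Table 1.** Risk over the $\ell_1$ ball under Assumptions 3.1 and 3.2, with $\epsilon=1$ and inverse polynomial $\delta\le n^{-1/2}$.

| Method | Private | Polynomial time | Risk |
|---|---|---|---|
| Linear programming | no | yes | $0$ |
| Mirror descent on a publicly known support | yes | yes | $\widetilde O(\sqrt s/n)$ |
| Exponential mechanism | yes | no | $\widetilde O(s/n)$ |
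| Better of Frank–Wolfe and mirror descent | yes | yes | $\widetilde O(R)$ |
| Any method, $s=n^\eta$ (this paper) | yes | yes | cannot reach $n^{-\eta}R$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ |

**Corollary 4.2 (Proof in Appendix C.3).** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time $(1,1/n)$-DP algorithm has either of the following guarantees for all large $n$.

- **Penalized case.** Given $\lambda\in(0,1]$ and a dataset as in Theorem 4.1, it returns $w\in\mathbb R^d$ with $\mathbb E F_\lambda(w)\le F_\lambda(w^\star)+n^{-\eta}R(n,d)$, where $F_\lambda(w)=f(w)+\lambda\|w\|_1$.
- **Population case.** Given $n$ independent bounded samples from any distribution with $y=\langle x,w^\star\rangle$, where $w^\star$ is $n^\eta$-sparse and $\|w^\star\|_1\le1$, it returns $w$ with $\|w\|_1\le1$ and $\mathbb E(\langle x,w\rangle-y)^2\le n^{-\eta}R(n,d)$ on a fresh sample.

### 4.2 The Reduction

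The first ingredient is a small group of samples, called *tags*, that a private algorithm can fit only with an almost sparse vector.

Index $2N$ coordinates by pairs $(j,\sigma)\in[N]\times\{\pm1\}$, and define $u(w)\in\mathbb R^N$ by
$$
u(w)_j=w_{j,+1}+w_{j,-1}.
$$

**Definition 4.3 (Random tags).** Independently for each $j\in[N]$, draw $l\in\{-m,\dots,m\}$ with probability $\pi_l\propto(|l|+1)^{-1/2}$. Let the column $c^j\in\{-1,0,1\}^m$ equal $\operatorname{sign}(l)$ on a uniformly random set of $|l|$ positions and zero elsewhere. For $i\in[m]$, the tag $\tau_i\in\{0,1\}^{2N}$ is the indicator of $\{(j,\sigma):c^j_i=\sigma\}$.

For each $j$, at least one of its two coordinates belongs to no tag. Hence every $u\in\Delta_N$ equals $u(w)$ for some equally sparse $w\in\Delta_{2N}$ that is orthogonal to all tags. A private algorithm can find such a $w$ only if almost all of its mass lies on about $m^2$ indices.

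**Lemma 4.4 (Proof in Appendix B).** Let $\mathcal B$ be a $(1,\delta)$-DP algorithm that maps $m$ vectors in $\{0,1\}^{2N}$ to $\Delta_{2N}$. Let $w=\mathcal B(\tau_1,\dots,\tau_m)$, $u=u(w)$ and $H=\{j:u_j>1/t\}$, where $t>0$. Then
$$
\mathbb E\|u_{H^c}\|_1\le8\Big(\mathbb E\,\frac1m\sum_{i=1}^m\langle\tau_i,w\rangle+\frac{14m}{\sqrt t}+4m^{3/2}\delta\Big).
$$

The second ingredient says that approximate nonnegative solutions of a linear system are hard to find even when they need to be only slightly sparse.

**Lemma 4.5 (Proof in Appendix D).** For every $\theta\in(0,1)$, a randomized polynomial-time algorithm maps a 3-CNF formula $\varphi$ to positive integers $t,K$ and a matrix $\mathbf A\in\mathbb Z^{p\times N}$ with the following properties. The number $N$ is at least the number of variables and the number of clauses,
$$
N^{1-\theta}\le t\le N,\qquad K\le N^\theta,\qquad p\le KN,
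$$
and every column of $\mathbf A$ has $\ell_1$ norm at most $K$. Moreover:

- If $\varphi$ is satisfiable, some $K$-sparse $u\in\Delta_N$ satisfies $\mathbf Au=0$.
- Otherwise, with probability at least $3/4$, every $t$-sparse $u\ge0$ satisfies $\|\mathbf Au\|_1\ge\|u\|_1/K$.

Algorithm 1 combines the two ingredients. A Hadamard matrix spreads each equation over a constant fraction of the samples while keeping the features bounded.

> **Algorithm 1** (Deciding 3-SAT with a private Lasso solver $\mathcal A$)
>
> 1. Apply Lemma 4.5 with $\theta=\min\{\eta,1\}/10$. Let $n$ be the least integer with $\min\{n^{2/3},d(n)\}\ge2N$.
> 2. Set $\alpha=1/(5000K^2)$ and $m=\lfloor\alpha\sqrt t\rfloor$. Let $n_1$ be the power of two in $(n/6,n/3]$, and let $\mathbf G$ consist of the first $p$ columns of an $n_1\times n_1$ Hadamard matrix.
> 3. Form a dataset $D$, with all features supported on the first $2N$ coordinates, from:
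>    - $n_1$ samples with $\langle x_i,w\rangle=(\mathbf{GA}u(w))_i/K$ and label $0$;
>    - $n_1$ samples with $\langle x_i,w\rangle=\sum_{j,\sigma}w_{j,\sigma}$ and label $1$;
>    - $m$ random tags with label $0$;
>    - $n-2n_1-m$ zero samples.
> 4. Compute $w=\mathcal A(D)$. Take the positive part of its first $2N$ coordinates and normalize it to $\tilde w\in\Delta_{2N}$. If the positive part is zero, use a fixed vertex.
> 5. Let $u=u(\tilde w)$ and $H=\{j:u_j>1/t\}$. Accept if $\|\mathbf Au_H\|_1<\|u_H\|_1/K$.

Ignoring powers of $K$, the two rates arise as follows. Risk well below $m/n$ requires fitting the tags, which forces sparsity $t\approx m^2$. If $\varphi$ is unsatisfiable, a $t$-sparse point of the simplex has squared residual at least about $1/t$. This exceeds $m/n$ as long as $m\ll n^{1/3}$. The system fits in $d$ dimensions as long as $m\ll\sqrt d$.

### 4.3 Comparison

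#### 4.3.1 Statistical lower bounds

Talwar et al. (2015) prove a lower bound of order $n^{-2/3}$, up to logarithms, over the whole $\ell_1$ ball. By Proposition 3.4, no such information-theoretic bound holds for very sparse solutions. Theorem 4.1 recovers the same exponent for polynomial-time algorithms.

Lemma 4.4 is a fingerprinting argument (Tardos, 2008; Bun et al., 2014). Bounding the fingerprinting score by the Euclidean norm of the output follows Steinke and Ullman (2017). Our tag distribution is chosen so that the regression problem remains noiseless.

#### 4.3.2 Hardness of sparse regression

The lower bounds of Zhang et al. (2014) and Foster et al. (2015) require a sparse output. Those of Buhai et al. (2024) and Gupte et al. (2024) concern noisy labels and use average-case or lattice assumptions. Our problem is easy without privacy.

Inapproximability of sparse solutions is classical (Amaldi and Kann, 1998). We need a nearly linear gap that tolerates residuals, so we prove Lemma 4.5 directly. The proof arranges the expanders of Guruswami et al. (2009) in a hash tree in the style of Merkle (1987). It then amplifies the gap with a random graph, in the spirit of Zuckerman (2007).

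#### 4.3.3 Hardness caused by privacy

Earlier computational barriers for private algorithms include those of Ullman and Vadhan (2011), Bun and Zhandry (2016), and Georgiev and Hopkins (2022). They use cryptographic or average-case assumptions.

On the positive side, Chen et al. (2026) give polynomial-time algorithms whose privacy cost depends on the intrinsic dimension, for problems including sparse mean estimation. Theorem 4.1 rules out an analogue for the Lasso with arbitrary bounded designs, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 5 Conclusion and Future Work

Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we determined the best error exponent of polynomial-time algorithms for the private Lasso with $n^\eta$-sparse solutions and polynomial dimension. It equals the exponent without sparsity. In the worst case, no efficient private sampling rule recovers the benefit of knowing the important coordinates.

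Our result has two limitations. First, the proof needs the $\ell_1$ constraint or penalty, so it does not cover algorithms that may return vectors of much larger norm at no cost. Second, the hard instances have sparsity $n^\eta$. We leave larger norms and polylogarithmic sparsity open.

## A Table of Frequently Used Notation

| Notation | Meaning |
|---|---|
| $R(n,d)$ | $\min\{n^{-2/3},\sqrt d/n\}$ |
| $m$, $\tau_i$ | number of tags, and the $i$-th tag |
| $u(w)$ | vector with entries $w_{j,+1}+w_{j,-1}$ |
| $\mathbf A,N,t,K$ | matrix and parameters of Lemma 4.5 |
| $\mathrm{TV}$ | total variation distance |

## B Privacy Analysis

We first write the centered frequency of a column as a sum of conditionally centered scores. Below, $c_{-i}$ denotes $c$ without its $i$-th entry.

**Lemma B.1.** Let $c$ be a column from Definition 4.3. There are a number $\rho\ge1/8$ and functions $\xi_1,\dots,\xi_m$ such that
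$$
\sum_{i=1}^m\xi_i(c)=\rho-\frac{|\{i:c_i=1\}|}{m},
$$
$$
\mathbb E[\xi_i\mid c_{-i}]=0,\qquad \mathbb E[\xi_i^2\mid c_{-i}]\le24,\qquad|\xi_i|\le4\sqrt m.
$$

*Proof.* Write $\pi_l=(|l|+1)^{-1/2}/Z$, where $Z\le4\sqrt{m+1}$. Set
$$
\rho=\sum_{l=1}^m\pi_l\frac lm\ge\frac{\sqrt{m+1}}{2Z}\ge\frac18,
\qquad F(l)=\rho-\frac{\max\{l,0\}}m.
$$
Then $|F|\le1$ and $\sum_l\pi_lF(l)=0$. For $\sigma=\pm1$ and $0\le r\le m$, let $Q_{\sigma,r}=\sum_{l=r+1}^m\pi_lF(\sigma l)$.

Set $\xi_i^\sigma(c)=0$ unless $c\in\{0,\sigma\}^m$. In that case, let $r$ be the number of nonzero entries of $c_{-i}$ and set
$$
\xi_i^\sigma(c)=
\begin{cases}
\dfrac{Q_{\sigma,r}}{(r+1)\pi_{r+1}},&c_i=\sigma,\\[2mm]
-\dfrac{Q_{\sigma,r}}{(m-r)\pi_r},&c_i=0.
\end{cases}
$$
Define $\xi_i=\xi_i^{+1}+\xi_i^{-1}$.

If $c$ has $l\ge1$ entries equal to $\sigma$, then $\sum_i\xi_i=(Q_{\sigma,l-1}-Q_{\sigma,l})/\pi_l=F(\sigma l)$. If $c=0$, the sum is $-(Q_{+1,0}+Q_{-1,0})/\pi_0=F(0)$. This proves the identity.

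Given $c_{-i}\in\{0,\sigma\}^{m-1}$, the probabilities of $c_i=\sigma$ and $c_i=0$ are in the ratio
$$
\frac{\pi_{r+1}}{\binom m{r+1}}:\frac{\pi_r}{\binom mr}=(r+1)\pi_{r+1}:(m-r)\pi_r.
$$
Hence $\xi_i^\sigma$ is conditionally centered. Next,
$$
|Q_{\sigma,r}|\le\frac{2(\sqrt{m+1}-\sqrt{r+1})}Z\le\frac{2(m-r)}{Z\sqrt{m+1}}.
$$
The two displayed values of $\xi_i^\sigma$ therefore have magnitudes at most $3\sqrt{m/(r+1)}$ and $2\sqrt{(r+1)/m}$, and they have opposite signs.

A centered variable in $[-b_1,b_2]$ has second moment at most $b_1b_2$. Thus each $\xi_i^\sigma$ has conditional second moment at most $6$, and $\xi_i$ has conditional second moment at most $24$. Both summands of $\xi_i$ can be nonzero only when $c=0$, so $|\xi_i|\le4\sqrt m$. ∎

### B.1 Proof of Lemma 4.4

Let $v$ be obtained from $w$ by zeroing the coordinates $(j,\sigma)$ with $j\in H$. Then $\|v\|_1=\|u_{H^c}\|_1$ and $\sum_ju(v)_j^2\le1/t$. Define
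$$
Y_i=\sum_{j,\sigma}v_{j,\sigma}\,\xi_i(\sigma c^j).
$$
By Lemma B.1, $|Y_i|\le4\sqrt m$ and
$$
\sum_iY_i=\rho\|v\|_1-\frac1m\sum_i\langle\tau_i,v\rangle
\ge\frac18\|v\|_1-\frac1m\sum_i\langle\tau_i,w\rangle. \tag{2}
$$

Run $\mathcal B$ with $\tau_i$ replaced by zero. Define $v'$ and $Y_i'$ from this output, using the original columns in the scores.

Condition on $v'$ and on all $c^j_{-i}$. The entries $c_i^j$ remain independent across $j$, with their original conditional laws. Since $-c^j$ has the same law as $c^j$, Lemma B.1 applies to both signs. The contribution of index $j$ to $Y_i'$ is therefore centered, with second moment at most $24\,u(v')_j^2$. It follows that $\mathbb E(Y_i')^2\le24/t$.

For fixed columns, apply (1) to the positive part of $Y_i$. Averaging over the columns gives
$$
\mathbb EY_i\le e\sqrt{24/t}+4\sqrt m\,\delta\le\frac{14}{\sqrt t}+4\sqrt m\,\delta.
$$
Sum over $i$ and substitute into (2). ∎

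## C Proofs of the Utility Bounds

### C.1 Proof of Proposition 3.4

We may assume $s\le d$. Let $\mathcal N$ be the set of $s$-sparse vectors in the ball whose entries are multiples of $1/(ns)$. Then $|\mathcal N|\le(d(2ns+1))^s$. Rounding $v$ toward zero gives a point of $\mathcal N$ with risk at most $f(v)+4/n$.

Sample $w\in\mathcal N$ with probability proportional to $\exp(-\epsilon nf(w)/8)$. Since $f$ has sensitivity $4/n$, this is $(\epsilon,0)$-DP. Its expected risk is at most $\min_{\mathcal N}f+8\log|\mathcal N|/(n\epsilon)$. ∎

### C.2 Proof of Theorem 4.1

We show that Algorithm 1 decides 3-SAT with bounded error. By padding the formula, we may assume that $N$ is sufficiently large.

**Parameters.** The choice of $n$ gives $n=\operatorname{poly}(N)$, $t\le N\le n^{2/3}$ and $nR(n,d)=O(\sqrt N)$. Since $\alpha\ge N^{-2\theta}/5000$ and $\theta\le1/10$, we have $m\ge1$ and
$$
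\alpha^2m\ge\alpha^3\sqrt t/2=\Omega(N^{1/2-7\theta}).
$$
Also $m\le\alpha n^{1/3}$. Writing $\delta=n^{-1/2}$ and using $\eta\ge10\theta$, we obtain
$$
n^{-\eta}R\le\frac{\alpha^2m}n,\qquad n^{-\eta}\le\alpha,\qquad tm\le\alpha n,\qquad\delta\le m^{3/2}\delta\le\alpha. \tag{3}
$$

Moreover, $K\le n^\eta$, $p\le KN\le n_1$, $m\le n_1$ and $2n_1+m<n$. The entries of $\mathbf{GA}/K$ lie in $[-1,1]$ by the bound on the columns of $\mathbf A$. Thus $D$ is well defined, satisfies Assumption 3.1 and contains a zero sample.

**Unsatisfiable formulas.** The vector $u_H$ is nonnegative and $t$-sparse. By Lemma 4.5, the algorithm accepts with probability at most $1/4$.

**Satisfiable formulas.** Fix $\mathbf A$. We proceed in three steps.

*Step 1: a neighbor of $D$ satisfies Assumption 3.2.* Fix the tags and take the $K$-sparse solution from Lemma 4.5. Place its $j$-th entry on a coordinate $(j,\sigma)$ that belongs to no tag. This gives a $K$-sparse point of $\Delta_{2N}$ with zero loss on $D$.

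Among the points of $\Delta_{2N}$ with zero loss, let $w^\star$ have the smallest support, and call this support $S$. Form $D'$ by replacing one zero sample with $(\mathbf 1_S,1)$.

Any $w$ in the unit ball with zero loss on $D'$ has entries on $S$ summing to $1$. It is therefore nonnegative and supported on $S$. If $w\ne w^\star$, we can move from $w^\star$ in the direction $w^\star-w$ until a coordinate vanishes, contradicting minimality. Hence $D'$ satisfies Assumption 3.2. The reduction never needs to construct $D'$.

*Step 2: accuracy on $D'$.* For any output $w$, define $\tilde w,u,H$ as in Algorithm 1. Let $\Omega$ be the set of rows of $\mathbf A$ that have a nonzero entry in a column of $H$. Since $\mathbf A$ is an integer matrix, $|\Omega|\le Kt$. Set
$$
\Psi(w)=\frac1m\sum_i\langle\tau_i,\tilde w\rangle+\frac{\|(\mathbf Au)_\Omega\|_1}K\in[0,2].
$$

Now let $w=\mathcal A(D')$. Let $\bar w$ consist of its first $2N$ coordinates, and let $\chi$ be their sum. By (3), the expected sum of all losses is at most $\alpha^2m$. Apply Jensen's inequality to each group of samples, using $\mathbf G^\top\mathbf G=n_1\mathbf I$:
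$$
\mathbb E\|\mathbf Au(\bar w)\|_2\le K\alpha\sqrt{\frac{6m}n},\qquad
\mathbb E|1-\chi|\le\alpha,\qquad
\mathbb E\,\frac1m\sum_i|\langle\tau_i,\bar w\rangle|\le\alpha.
$$

Writing $\bar w_+$ and $\bar w_-$ for the positive and negative parts, we have
$$
\|\bar w-\tilde w\|_1=\|\bar w_-\|_1+\big|1-\|\bar w_+\|_1\big|
\le\|\bar w\|_1-1+2|1-\chi|.
$$
Its expectation is at most $3\alpha$. The first term of $\Psi$ therefore has expectation at most $4\alpha$. For the second term, Cauchy–Schwarz gives
$$
\frac{\mathbb E\|(\mathbf Au)_\Omega\|_1}K
\le\frac{\sqrt{Kt}}K\,\mathbb E\|\mathbf Au(\bar w)\|_2+3\alpha
\le\alpha\sqrt{\frac{6Ktm}n}+3\alpha\le4\alpha,
$$
where we used $tm\le\alpha n$ and $6K\alpha\le1$. Hence $\mathbb E\Psi(\mathcal A(D'))\le8\alpha$.

*Step 3: sparsity on $D$.* By (1), for every choice of tags,
$$
\mathbb E\Psi(\mathcal A(D))\le8e\alpha+2\delta\le24\alpha.
$$
From now on let $w=\mathcal A(D)$, with random tags. The other samples of $D$ do not depend on the tags, so the map from the tags to $\tilde w$ is $(1,\delta)$-DP. Lemma 4.4 and (3) give
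$$
\mathbb E\|u_{H^c}\|_1\le8(24\alpha+14\alpha+4\alpha)=336\alpha.
$$

By Markov's inequality, with probability at least $3/4$,
$$
\Psi(w)+\|u_{H^c}\|_1\le1440\alpha<0.3/K^2.
$$
On this event $\|u_H\|_1>0.7$. Since $\mathbf Au_H$ is supported on $\Omega$,
$$
\|\mathbf Au_H\|_1\le\|(\mathbf Au)_\Omega\|_1+K\|u_{H^c}\|_1<0.3/K.
$$
Thus the algorithm accepts.

Finally, the tags can be sampled with fair coins in polynomial time, up to total variation $0.01$. All other steps also take polynomial time, so 3-SAT is in $\mathsf{BPP}$. ∎

### C.3 Proof of Corollary 4.2

**Penalized case.** Choose a rational $\lambda$ within a factor of two of $n^{-\eta/2}R$. Since $F_\lambda(w^\star)\le\lambda$, for large $n$ we have
$$
\mathbb Ef(w)\le\lambda+n^{-\eta}R\le n^{-\eta/3}R,\qquad
\mathbb E\|w\|_1\le1+\frac{n^{-\eta}R}\lambda\le1+n^{-\eta/3}.
$$
Apply Theorem 4.1 with $\eta/3$.

**Population case.** We use the following result of Bun et al. (2015). Suppose an $(\epsilon,\delta)$-DP algorithm with $\epsilon\le1$ is run on $n'$ samples drawn with replacement from a dataset of size $n\ge2n'$. The resulting procedure is $(\epsilon',\,4e^{\epsilon'}\delta n'/n)$-DP, where $\epsilon'=6\epsilon n'/n$.

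Take $n'=\lfloor n/6\rfloor$ and dimension $d(n')=\Theta(n^a)$. The procedure is then $(1,11/n)$-DP. The population risk under the uniform distribution on the dataset is $f$. Theorem 4.1 therefore applies with $\eta/2$. ∎

## D Proof of Lemma 4.5

Fix an even constant $k\ge102/\theta$. By adding unused variables and repeating clauses, assume that $\varphi$ has exactly $M$ variables and $M$ clauses. Here $M\ge16k$ is a sufficiently large power of two. Set
$$
q=M^6,\qquad t_0=M^k,\qquad K_0=M^{19},\qquad\gamma=\frac1{16M^3}.
$$
We first construct a system with a gap between sparsities $K_0$ and $t_0$, and then amplify the gap.

### D.1 Hash Functions

Let $E$ be an irreducible polynomial of degree $M$ over $\mathbb F_q$. One can be found in polynomial time. Identify $z\in\mathbb F_q^M$ with a polynomial of degree below $M$, and define
$$
\Gamma_\omega(z)=\big((z^{M^i}\bmod E)(\omega)\big)_{i=0}^{k-1},\qquad\omega\in\mathbb F_q.
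$$

**Lemma D.1 (Guruswami et al., 2009, Theorem 3.3).** Every $S\subseteq\mathbb F_q^M$ with $|S|\le M^k$ satisfies $\sum_\omega|\Gamma_\omega(S)|\ge(q-kM^2)|S|$.

Each $\Gamma_\omega$ is additive because $M$ is a power of the characteristic (see also Cheraghchi, 2010).

A *seed* $r$ consists of an element $\omega\in\mathbb F_q$ and a clause, so there are $M^7$ seeds. For an assignment $z\in\mathbb F_2^M$, let $h_r(z)$ be $\Gamma_\omega(z)$ followed by the values of the three variables of that clause. Thus $h_r$ is an additive map into $\Sigma=\mathbb F_q^k\times\mathbb F_2^3$.

**Lemma D.2.** Let $\mu$ be a distribution supported on at most $t_0$ assignments. There are maps $\psi_r:\Sigma\to\operatorname{supp}\mu$ such that $\mathbb P(\psi_r(h_r(z))\ne z)\le\gamma$ for a uniform seed $r$ and an independent $z\sim\mu$.

*Proof.* Order the support by decreasing probability, and let $\psi_r$ return the first preimage when one exists. Let $S_j$ consist of the first $j$ points. Exactly $|h_r(S_j)|$ of them are decoded correctly. By Lemma D.1, the average of this number is at least $(1-kM^2/q)j\ge(1-\gamma)j$. Finally, $\mu$ is a mixture of the uniform distributions on the sets $S_j$. ∎

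### D.2 The Base System

**Lemma D.3.** One can construct in polynomial time an integer matrix $\mathbf A_0$ with $N_0\le M^{25k}$ columns, each of $\ell_1$ norm at most $K_0$, such that:

- If $\varphi$ is satisfiable, some $K_0$-sparse $u\in\Delta_{N_0}$ satisfies $\mathbf A_0u=0$.
- Otherwise, every $t_0$-sparse $u\ge0$ satisfies $\|\mathbf A_0u\|_1\ge\|u\|_1/K_0$.

*Proof.* Place the variables at the leaves of a complete binary tree. Identify each node $I$ with its set of variables, and let $Z_I$ be the set of assignments supported on $I$.

The *view* of $z\in Z_I$ under seed $r$ is
$$
\phi_r(z)=
\begin{cases}
z,&\text{if }I\text{ is a leaf},\\
(h_r(z_J),h_r(z_{J'})),&\text{if }I\text{ has children }J,J'.
\end{cases}
$$
The set of possible views is $Z_I$ at a leaf and $\Sigma^2$ at an internal node. For a view $v$, define $\operatorname{val}_r(v)=h_r(v)$ at a leaf and $\operatorname{val}_r(v)=v_J+v_{J'}$ at an internal node. By additivity, $\operatorname{val}_r(\phi_r(z))=h_r(z)$.

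**Unknowns.** For each node $I$ and each ordered pair of seeds $(r,r')$, introduce a table $T^I_{r,r'}$ of weights on pairs of views $(v,v')$. At a leaf, include only pairs with $v=v'$. At the root, include only pairs for which the last three bits of $\operatorname{val}_r(v)$ satisfy the clause of $r$.

There are $s_0=(2M-1)M^{14}$ tables, so $N_0\le s_0|\Sigma|^4\le M^{25k}$. Write $T^I_r$ for the first marginal of $T^I_{r,r}$.

**Equations.** The rows of $\mathbf A_0$ express the following conditions.

- (E1) In a fixed ordering of the tables, consecutive tables have equal total weight.
- (E2) The first and second marginals of $T^I_{r,r'}$ are $T^I_r$ and $T^I_{r'}$.
- (E3) For each child $J$ of $I$, the image of $T^I_{r,r'}$ under $(v,v')\mapsto(v_J,v'_J)$ equals the image of $T^J_{r,r'}$ under $(\operatorname{val}_r,\operatorname{val}_{r'})$.

Every column has $\ell_1$ norm at most $2M^7+7\le K_0$.

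**Completeness.** Given a satisfying assignment $z$, put weight $1/s_0$ on $(\phi_r(z_I),\phi_{r'}(z_I))$ in each table. All equations hold, and $s_0\le K_0$.

**Soundness.** Suppose a $t_0$-sparse $u\ge0$ satisfies $\|\mathbf A_0u\|_1<\|u\|_1/K_0$. We show that $\varphi$ is satisfiable.

Scale $u$ so that $\|u\|_1=s_0$. The total residual is then below $s_0/K_0\le\gamma/2$. By (E1), every table has weight within $\gamma/2$ of $1$. Normalize each table to a probability distribution. Each identity in (E2) and (E3) now holds up to total variation $\gamma$, and each table has at most $t_0$ nonzero entries.

We claim that each node $I$ of height $l$ has a distribution $\mu_I$, supported on at most $t_0$ points of $Z_I$, such that
$$
\mathbb E_{r,r'}\,\mathrm{TV}\big(T^I_{r,r'},\,(\phi_r,\phi_{r'})(\mu_I)\big)\le e_l:=(8\cdot4^l-5)\gamma. \tag{4}
$$
Here $r,r'$ are independent and uniform, and $(\phi_r,\phi_{r'})(\mu)$ denotes the law of $(\phi_r(z),\phi_{r'}(z))$ for $z\sim\mu$.

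First suppose we have maps $\psi_r$ from views to $Z_I$ with the following property. For uniform $r,r'$ and $(v,v')\sim T^I_{r,r'}$, the event
$$
z:=\psi_r(v)=\psi_{r'}(v')\quad\text{and}\quad(v,v')=(\phi_r(z),\phi_{r'}(z)) \tag{5}
$$
fails with probability at most $\kappa$. Let $\nu_r$ be the image of $T^I_r$ under $\psi_r$. It is supported on at most $t_0$ points. By (E2) and (5),
$$
\mathbb E_{r,r'}\mathrm{TV}(\nu_r,\nu_{r'})\le\kappa+2\gamma,\qquad
\mathbb E_{r,r'}\mathrm{TV}\big(T^I_{r,r'},(\phi_r,\phi_{r'})(\nu_r)\big)\le\kappa+\gamma.
$$
Choose $r_0$ with $\mathbb E_r\mathrm{TV}(\nu_r,\nu_{r_0})\le\kappa+2\gamma$, and set $\mu_I=\nu_{r_0}$. By the triangle inequality, the left side of (4) is at most $2\kappa+3\gamma$.

We now construct such maps by induction. At a leaf, the identity maps give $\kappa=0$, which proves (4) with $e_0=3\gamma$.

Next let $I$ have children $J,J'$ of height $l$. Apply Lemma D.2 to $\mu_J$ and $\mu_{J'}$ to obtain decoders $\psi_r^J$ and $\psi_r^{J'}$, and set
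$$
\psi_r(v)=\psi_r^J(v_J)+\psi_r^{J'}(v_{J'}).
$$
By (E3) and (4), the law of $(r,r',v_J,v'_J)$ is within total variation $e_l+\gamma$ of the law of $(r,r',h_r(z),h_{r'}(z))$, where $z\sim\mu_J$ is independent of the seeds. Hence, except with probability $e_l+3\gamma$, the values $v_J$ and $v'_J$ decode to the same point and equal its two hashes.

The same holds for $J'$, so (5) holds with $\kappa=2e_l+6\gamma$. Since $2\kappa+3\gamma=4e_l+15\gamma=e_{l+1}$, the claim follows.

At the root, $4^l=M^2$, so $e_l<1/(2M)$. The first view in a root table always satisfies the clause of $r$. By (4), an assignment drawn from the root distribution violates a uniformly random clause with probability below $1/(2M)$. It violates fewer than $1/2$ clauses in expectation, so some assignment satisfies them all. ∎

### D.3 Amplifying the Gap

Set
$$
b=M^{k/2},\qquad B=b^k,\qquad t=\Big\lfloor\frac B{2N_0}\Big\rfloor,\qquad K=M^{39k}.
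$$

**A random graph.** Choose a uniformly random function $g:[B]\times[N_0]\to[B]$. For $S\subseteq[B]$, let $S^-$ be the set of states $\beta\in[B]$ such that $g(\beta,j)\in S$ for at least $t_0$ indices $j$. We claim that, with probability $1-o(1)$,
$$
|S^-|\le|S|/b\qquad\text{whenever }|S|\le t. \tag{6}
$$

The case of empty $S$ is trivial. For a size $1\le h\le t$, put $h'=\lfloor h/b\rfloor+1$, so that $h\le bh'$. Take a union bound over $S$ of size $h$, over $h'$ states of $S^-$, and over $t_0$ indices for each state. The failure probability at this size is at most
$$
B^{h+h'}(N_0h/B)^{t_0h'}\le\big(B^{b+1}2^{-b^2}\big)^{h'},
$$
where we used $t_0=b^2$. For large $M$, the sum over $h$ is at most $B^{b+2}2^{-b^2}=o(1)$. This proves the claim.

**The system.** The unknowns are vectors $u^{i,\beta}\in\mathbb R^{N_0}$, one for each layer $0\le i<k$ and each state $\beta\in[B]$. The rows of $\mathbf A$ express the equations $\mathbf A_0u^{i,\beta}=0$ and the flow equations
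$$
\sum_ju^{i+1,\beta'}_j=\sum_{(\beta,j):\,g(\beta,j)=\beta'}u_j^{i,\beta}
\qquad(0\le i<k-1,\ \beta'\in[B]).
$$

There are $N=kBN_0$ columns, each of $\ell_1$ norm at most $K_0+2\le K$. After deleting zero rows, $p\le KN$. Since $N\ge M^{k^2/2}$,
$$
K\le N^{78/k}\le N^\theta,\qquad
N/t\le4kN_0^2\le M^{51k}\le N^{102/k}\le N^\theta.
$$

**Completeness.** Put the solution from Lemma D.3 at one state of layer $0$. At each state of a later layer, put the same solution multiplied by the incoming flow. The result has at most $kK_0^k\le K$ nonzero entries and satisfies all equations. Normalize it to lie in $\Delta_N$.

**Soundness.** Assume that $\varphi$ is unsatisfiable and that (6) holds. Let $u\ge0$ be $t$-sparse, and write $\varrho=\|\mathbf Au\|_1$. Define
$$
S_k=\{g(\beta,j):u_j^{k-1,\beta}>0\},\qquad S_i=S_{i+1}^-\quad(0\le i<k).
$$
By (6), $|S_0|\le t/b^k<1$, so $S_0$ is empty. Let $W_i$ be the mass of layer $i$ at states outside $S_i$, and set $W_k=0$.

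Fix $\beta\notin S_i$ and split $u^{i,\beta}=v+v'$, where $v$ holds the entries $j$ with $g(\beta,j)\in S_{i+1}$. Then $v$ is $t_0$-sparse, so Lemma D.3 gives
$$
\|v\|_1\le K_0\|\mathbf A_0v\|_1\le K_0\|\mathbf A_0u^{i,\beta}\|_1+K_0^2\|v'\|_1.
$$
Consequently,
$$
\|u^{i,\beta}\|_1\le2K_0^2\big(\|\mathbf A_0u^{i,\beta}\|_1+\|v'\|_1\big).
$$

The mass of $v'$ flows to states outside $S_{i+1}$, and $v'=0$ in the last layer. Summing over $\beta\notin S_i$ and using the flow equations gives
$$
W_i\le2K_0^2(W_{i+1}+\varrho).
$$
Hence $W_0\le k(2K_0^2)^k\varrho$.

Since $S_0$ is empty, $W_0$ is the entire mass of layer $0$. By the flow equations, every layer has mass at most $W_0+\varrho$. Therefore
$$
\|u\|_1\le k(W_0+\varrho)\le2k^2(2K_0^2)^k\varrho\le K\|\mathbf Au\|_1,
$$
which proves Lemma 4.5. ∎
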